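# Parallel Filter: Inference for Every Hidden Markov Model in Polylogarithmic Depth and Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear filter of a hidden Markov model (HMM) with $d$ states and $T$ observations can be computed with $O(d^2T)$ operations in $T$ sequential steps. It can also be computed in $O(\log T)$ parallel steps, at the price of multiplying $d\times d$ matrices. This paper shows that the two advantages can be had together. A causal randomized algorithm computes the whole filter trajectory to accuracy $\varepsilon$ in $O(\log^4(dT/\varepsilon))$ parallel rounds, and its work is that of the forward algorithm up to polylogarithmic factors. The guarantee holds with high probability on data from any HMM, without mixing, observability or filter stability. It extends to arbitrary data, with a polylogarithmic dependence on a condition number. As a consequence, every HMM is filtered by a decoder-only transformer of polylogarithmic depth whose embedding and feed-forward widths are nearly linear in $d$. Earlier shallow constructions for general HMMs have width of order $d^2$. The proof combines a variance contraction for compositions of random maps with a Newton iteration on the space of probability measures.

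**Keywords:** Nonlinear filter, transformer, hidden Markov model, parallel algorithm, optimal control.

## 1. Introduction

Let $z_1,\dots,z_T$ be tokens from a finite vocabulary $\mathbb O$. A decoder-only transformer maps them to a prediction of the next token at every time $t$. Two features make this computation practical:

1. All positions are processed at once, and the number of layers is much smaller than $T$.
2. Each position carries a vector. With embedding dimension $d$, a feed-forward layer costs $O(d^2)$ operations per position.

Chang and Mehta (2025) asked for an architecture of this kind, derived from first principles, for tokens generated by an HMM. They identify the embedding dimension with the number of hidden states, and characterize the conditional measure as a fixed point of a map on $d\times T$ arrays. Their iteration is called the dual filter. Each application of the map contains a backward pass of $T$ sequential steps, and the convergence analysis is left open.

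Either feature is easy to obtain by itself. The forward algorithm carries a vector but is sequential. A parallel prefix product is shallow but carries a matrix. The objective of this paper is to obtain both features, up to polylogarithmic factors, for every HMM.

### 1.1 Math preliminaries: The filter and its condition number

The state process $X_0,\dots,X_T$ takes values in $\mathbb S=\{1,\dots,d\}$, with $X_0\sim\mu$. Given the past, $X_{t+1}\sim A(X_t,\cdot)$ and $Z_{t+1}\sim C(X_t,\cdot)$ are drawn independently. The model is denoted $\mathrm{HMM}(\mu,A,C)$. The number of nonzero entries of $A$ is $N$, so $d\le N\le d^2$.

**Notation:** Measures are row vectors and functions are column vectors. The pointwise product is $\odot$. Powers, logarithms and exponentials of vectors are pointwise. The uniform distribution on $\mathbb S$ is $u$, and $z_{s:t}=(z_s,\dots,z_t)$. The expression $\operatorname{polylog}n$ means $O(\log^k n)$ with absolute constants.

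**Nonlinear filter:** Fix a sample path $z$ with $\mathsf P(z)>0$, and set $c_t=C(:,z_t)$. The conditional law of $X_t$ given $z_{1:t}$ satisfies

$$\pi_0=\mu,\qquad \pi_t\propto(\pi_{t-1}\odot c_t)A,\quad 1\le t\le T.$$

This is the forward algorithm, and it costs $O(NT)$ operations. The next-token prediction is $p_t=\pi_tC$.

**Condition number:** Let $\mathsf P^u$ denote the law of $\mathrm{HMM}(u,A,C)$. Define

$$\kappa(z):=\max_{1\le s\le t\le T}\frac{\mathsf P^u(Z_{1:t-s}=z_{s+1:t})}{\mathsf P(z_{s+1:t}\mid z_{1:s})}\ \ge 1.$$

It is the largest factor by which a filter restarted from $u$ outpredicts the true filter. Only its logarithm will enter the complexity bounds.

**Proposition 1.**

1. For every HMM and every $\delta>0$, $\mathsf P(\kappa(Z)>T/\delta)\le\delta$.
2. If all entries of $A$ are at least $a>0$, then $\kappa(z)\le 1/(ad)$ for every $z$ with $\mathsf P(z)>0$.

*Proof.* See Appendix A.

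**Example 1 (No forgetting).** Let $\mathbb O$ be a set of permutations of $\{1,\dots,k\}$. The state $(i,\sigma)$ emits $\sigma$ and moves to $(\sigma(i),\sigma')$, where $\sigma'$ is uniform on $\mathbb O$. Start with $i=1$ and $\sigma$ uniform. The tokens are independent and uniform, and $\kappa(z)=1$ for all $z$. Yet $\pi_t$ determines $z_t\circ\cdots\circ z_1(1)$, which can depend on the entire past. Thus a small condition number does not mean a short memory.

### 1.2 Problem statement

Position $t$ is given $c_t$ and has read access to the model parameters. In a *causal round*, each position reads the memory of at most one earlier position, specified in advance, and then updates its own memory. All positions act simultaneously. Arithmetic operations include comparisons, $\exp$, $\log$ and the drawing of a random number. Finite precision is treated in Appendix E.

The problem is to approximate $\pi_1,\dots,\pi_T$ in polylogarithmically many causal rounds. Up to polylogarithmic factors, each position may keep $d$ numbers between rounds and perform $N$ operations. The dependence on the accuracy must also be polylogarithmic.

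### 1.3 Contributions of this paper

1. A linear recursion driven by arbitrary stochastic matrices is solved in parallel without multiplying the matrices. Each product is represented by $O(\log T)$ random maps. One sweep halves a suitable energy of the error in expectation, whatever the matrices are (Thm. 2).

2. The filter is reduced to polylogarithmically many such recursions. The reduction is a Newton iteration whose region of quadratic convergence has a size independent of $d$ and $T$ (Prop. 4).

3. These two results solve the problem of Sec. 1.2 (Thm. 6). The likelihood, the smoother and a posterior sample path are obtained with the same work and parallel time (Cor. 7).

4. The algorithm is realized by a softmax transformer with polylogarithmic depth and nearly linear width (Thm. 8).

To our knowledge, no earlier method for general HMMs combines nearly linear work with polylogarithmic depth.

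### 1.4 Relevant literature

**Prefix products.** Hassan et al. (2021) parallelize HMM inference by an associative scan, at the cost of order $T$ matrix multiplications. The logarithmic-depth transformers for weighted automata (Rizvi et al., 2024) and HMMs (Hu et al., 2024) use the same idea and have width of order $d^2$. For deterministic automata, Liu et al. (2023) obtain a linear embedding dimension by composing maps instead of matrices. We also compose maps, but ours are random, and the main task is to remove their sampling error.

**Forgetting.** A sequence can be split into nearly independent pieces when the filter forgets its past (Maleki et al., 2014). For conditions that give forgetting, see Golowich et al. (2022) and Mehta (2026). The resulting depth is the forgetting time, which is infinite in Example 1. Sharan et al. (2018) need no such condition: a window of length $(\log d)/\varepsilon$ gives time-averaged prediction error $\varepsilon$ in relative entropy. That guarantee is polynomial in $1/\varepsilon$ and does not recover $\pi_t$.

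**Iterative and Monte Carlo methods.** Newton's method has been used to parallelize nonlinear recursions (Lim et al., 2024), with convergence bounds under stability assumptions (Gonzalez et al., 2025). An exact Newton step there is again a scan of dense matrices. The parallel particle smoother of Corenflos et al. (2022) resamples along a binary tree and converges at the Monte Carlo rate. Applying a Monte Carlo solver repeatedly to its own residual goes back to Halton (1962).

**Laplacian solvers.** The closest techniques come from fast linear solvers. We borrow three ideas from them:

- alternating products with sparsification (Peng and Spielman, 2014; Cohen et al., 2017);
- treating the sampling errors as a martingale (Kyng and Sachdeva, 2016);
- following a path of damped problems (Cohen et al., 2016; Ahmadinejad et al., 2019).

The directed solvers rely on global rescalings and spectral sparsifiers, and they are not causal. Their norm-wise guarantees also do not directly give the filter, because its unnormalized version can be exponentially small in $T$. The proofs below use no result from that theory.

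### 1.5 Outline of the remainder of this paper

Sec. 2 solves the linear problem. Sec. 3 gives the fixed-point equation and the algorithm. Sec. 4 treats transformers, and Sec. 5 discusses what remains open. The proofs appear in the Appendix.

## 2. Variance contraction: A solver for the linear problem

Let $B_1,\dots,B_T$ be row-stochastic matrices, and let $r_1,\dots,r_T$ be functions on $\mathbb S$. Consider

$$g_0=0,\qquad g_t=B_tg_{t-1}+r_t,\quad 1\le t\le T.\tag{1}$$

We regard $B_t$ as the transition kernel of a chain that runs backward, from time $t$ to time $t-1$.

### 2.1 Preliminaries: Dyadic intervals and energy

A *dyadic interval* is $I=(s,t]\subset(0,T]$ with $t-s=2^j$ and $s$ a multiple of $2^j$. There are at most $2T$ such intervals, on $L:=\lfloor\log_2T\rfloor+1$ levels. If $j\ge1$, the earlier and later halves of $I$ are $I^-$ and $I^+$. The longest dyadic interval ending at $t$ is $I(t)$.

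For any interval $I=(s,t]$, set

$$B_I:=B_tB_{t-1}\cdots B_{s+1},\qquad \Gamma_If:=B_I(f^2)-(B_If)^2.$$

An empty product is the identity. For a single step we write $\Gamma_t$. This is the conditional variance operator that also appears in the running cost of the dual control problem of Chang and Mehta (2025).

Fix a time $\tau$ and a state $x$. Let $\nu_t:=B_{(t,\tau]}(x,\cdot)$ for $t\le\tau$. The *energy* of a sequence of functions $f=(f_t)$ is the quadratic form

$$\mathcal E(f):=\sum_{\substack{I=(s,t]\text{ dyadic}\\ t\le\tau}}\nu_t(\Gamma_If_s).\tag{2}$$

It is used only in the analysis.

### 2.2 The sweep

Set $K:=3L$. Each dyadic interval receives $K$ random maps $\varphi_{I,k}:\mathbb S\to\mathbb S$. They define the stochastic matrix

$$\tilde B_If:=\frac1K\sum_{k=1}^K f\circ\varphi_{I,k}.$$

A *sweep* takes the source $r$ and returns $h=\mathrm{Sweep}(r)$ in three stages.

1. **Sample.** For $I=(t-1,t]$, draw $\varphi_{I,k}$ so that $\varphi_{I,k}(x)\sim B_t(x,\cdot)$ for each $x$. The maps are independent over $(t,k)$. The values of one map at different states may be dependent. Set $r_I=r_t$.

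2. **Compose.** Treat the longer intervals in order of increasing length. For each $(I,k)$, draw fresh independent uniform indices $i,j\in\{1,\dots,K\}$, and set
$$\varphi_{I,k}=\varphi_{I^-,i}\circ\varphi_{I^+,j},\qquad r_I=\tilde B_{I^+}r_{I^-}+r_{I^+}.$$

3. **Propagate.** Set $h_0=0$. In order of decreasing length of $I(t)=(s,t]$, set
$$h_t=\tilde B_{I(t)}h_s+r_{I(t)}.$$

The data of an interval are stored at its right endpoint, overwriting those of its later half. This is the communication pattern of the scan of Brent and Kung (1982). A sweep takes at most $2L$ causal rounds and stores $O(dL)$ numbers per position.

### 2.3 Geometric convergence

Start from $g^{(0)}=0$. With fresh randomness each time, sweep the exact residual:

$$r^{(i)}_t=r_t+B_tg^{(i)}_{t-1}-g^{(i)}_t,\qquad g^{(i+1)}=g^{(i)}+\mathrm{Sweep}(r^{(i)}).\tag{3}$$

The residual requires one round and one matrix-vector product per position.

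**Theorem 2 (Variance contraction).** Let $g$ solve (1), and let $h=\mathrm{Sweep}(r)$. For every $(\tau,x)$,

$$\mathsf E\,\mathcal E(h-g)\le\tfrac12\mathcal E(g),\qquad \mathsf E\,|h_\tau(x)-g_\tau(x)|^2\le\tfrac12\mathcal E(g).$$

Consequently, with $\|g\|_\infty=\max_{t,y}|g_t(y)|$,

$$\mathsf E\,|g^{(i)}_\tau(x)-g_\tau(x)|^2\le 2^{-i}\cdot2T\,\|g\|_\infty^2.\tag{4}$$

*Proof.* See Appendix B.

**Remark 1 (Why so few maps suffice).** The matrix $\tilde B_I$ need not be close to $B_I$ in norm. However, the sampling error made on $I$ has variance at most $1/K$ times the energy on $I$. That error then propagates as a martingale along the backward chain, so the energy it creates on any one level is at most its second moment. The gain around this loop is $L/K$. It involves neither $d$ nor any mixing time.

## 3. Fixed-point equation: The parallel filter algorithm

Fix $\varepsilon\in(0,\frac12)$ and a bound $\kappa\ge\kappa(z)$.

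### 3.1 Regularization

Define

$$\theta:=\frac{\varepsilon}{4\kappa T},\qquad \bar A(y,x):=A(y,x)+\frac\theta d,\qquad H:=\log\Big(1+\frac d\theta\Big).$$

Any two entries of $\bar A$ have ratio at most $e^H$. Introduce the path weights

$$W_t(x_{0:t}):=\mu(x_0)\prod_{s=1}^tc_s(x_{s-1})A(x_{s-1},x_s).$$

Their total mass $|W_t|$ is $\mathsf P(z_{1:t})$. Let $\bar W_t$ and $\bar\pi_t$ denote the weights and the filter obtained with $\bar A$ in place of $A$.

**Proposition 3.** For every $t\le T$, we have $W_t\le\bar W_t$ and $|W_t|\ge(1-\varepsilon/4)|\bar W_t|$. Hence the normalized path weights differ by at most $\varepsilon/4$ in total variation, and $\|\bar\pi_t-\pi_t\|_1\le\varepsilon/2$.

*Proof.* See Appendix A.

### 3.2 The fixed-point map

Write $M_t:=\operatorname{diag}(c_t)\bar A$. For $\gamma\in[0,1]$, the *tempered filter* is

$$\pi^\gamma_0=\mu,\qquad \pi_t^\gamma\propto(\pi^\gamma_{t-1}M_t)^\gamma.$$

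For $t\ge1$ it equals $u$ at $\gamma=0$ and $\bar\pi_t$ at $\gamma=1$.

Let $\rho_1,\dots,\rho_T$ be strictly positive probability vectors, and put $\rho_0=\mu$. Define the backward kernel and the residual

$$B_t(x,y):=\frac{\rho_{t-1}(y)M_t(y,x)}{(\rho_{t-1}M_t)(x)},\qquad r_t:=\gamma\log(\rho_{t-1}M_t)-\log\rho_t+\text{(constant)},\tag{5}$$

where the constant makes $\min_xr_t(x)=0$. The map $\mathcal N_\gamma:\rho\mapsto\rho^+$ is

$$g_0=0,\qquad g_t=\gamma B_tg_{t-1}+r_t,\qquad \rho_t^+\propto\rho_t\odot e^{g_t}.\tag{6}$$

It is causal, and $\mathcal N_\gamma(\pi^\gamma)=\pi^\gamma$. To put the recursion for $g$ in the form (1), add an absorbing state. This state is entered with probability $1-\gamma$, and $r_t$ vanishes on it.

**Remark 2 (Optimal control interpretation).** The row $B_t(x,\cdot)$ maximizes
$$\sum_yb(y)\log\frac{\rho_{t-1}(y)M_t(y,x)}{b(y)}$$
over probability vectors $b$. Thus (6) is a step of policy iteration for a discounted relative-entropy control problem, of the type that underlies variational filtering (Mitter and Newton, 2003). Policy iteration is Newton's method for the Bellman equation (Puterman and Brumelle, 1979).

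The distance to the fixed point is measured by the nonlinear counterpart of (6):

$$v_0=0,\qquad v_t=\gamma\log(B_te^{v_{t-1}})+r_t,\qquad \Delta_\gamma(\rho):=\max_{t,x}v_t(x).\tag{7}$$

Substituting (5), induction on $t$ gives

$$v_t\ge0,\qquad \pi_t^\gamma\propto\rho_t\odot e^{v_t}.\tag{8}$$

In particular, $\rho_t$ and $\pi_t^\gamma$ agree entrywise within a factor $e^{\Delta_\gamma(\rho)}$.

**Proposition 4 (Quadratic convergence).** Suppose $a:=\Delta_\gamma(\rho)\le1$. Then the solution of (6) satisfies $0\le g\le a$. Moreover, if $\hat g_0=0$, $\|\hat g-g\|_\infty\le\eta$ and $\hat\rho_t\propto\rho_t\odot e^{\hat g_t}$, then

$$\Delta_\gamma(\hat\rho)\le a^2+3\eta T.$$

*Proof.* See Appendix C.1.

**Proposition 5 (Change of discount).** Suppose $\Delta_\gamma(\rho)\le1$ and $\gamma\le\gamma'\le1$. Then, with $1/0=\infty$,

$$\Delta_{\gamma'}(\rho)\le\Delta_\gamma(\rho)+(\gamma'-\gamma)(H+1)\min\Big\{T,\frac1{1-\gamma'}\Big\}.$$

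*Proof.* See Appendix C.2.

### 3.3 Algorithm

Set $q:=8(H+1)$, and let $J_0$ be the least integer with $(1+1/q)^{-J_0}\le1/(qT)$. The remaining parameters are

$$J:=J_0+\Big\lceil\log_2\frac{8T}\varepsilon\Big\rceil,\qquad \eta:=\frac\varepsilon{48T^2},\qquad i_*:=\Big\lceil\log_2\frac{16\,d\,T^2J}{\varepsilon\eta^2}\Big\rceil.$$

Put $\gamma_j:=1-(1+1/q)^{-j}$ for $j\le J_0$, and $\gamma_j:=1$ for $j>J_0$.

**Parallel filter:**

1. Initialize $\rho_t=u$ for $1\le t\le T$.
2. For $j=1,\dots,J$:
   - form (5) with $\gamma=\gamma_j$;
   - compute $\hat g$ by $i_*$ iterations of (3), applied to the recursion in (6);
   - replace $\rho_t$ by the normalization of $\rho_t\odot e^{\hat g_t}$.
3. Return $\rho_1,\dots,\rho_T$.

**Theorem 6.** Let $n:=dT\kappa/\varepsilon$. For every HMM and every $z$ with $\mathsf P(z)>0$ and $\kappa(z)\le\kappa$, the parallel filter satisfies

$$\max_{1\le t\le T}\|\rho_t-\pi_t\|_1\le\varepsilon$$

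with probability at least $1-\varepsilon/2$ over its own randomness. It uses $O(\log^4n)$ causal rounds and keeps $O(d\log(2T))$ numbers per position between rounds. Its total work is $NT\operatorname{polylog}n$, and its parallel time, including the computation inside each position, is $\operatorname{polylog}n$.

In particular, suppose $Z$ is drawn from the HMM and $\kappa=2T/\varepsilon$. Then the error bound holds with probability at least $1-\varepsilon$ after $O(\log^4(dT/\varepsilon))$ rounds, with no assumption on $(\mu,A,C)$.

*Proof.* See Appendix D.1.

Since $C$ is stochastic, the same error bound holds for the predictions $\rho_tC$.

**Corollary 7.** Under the hypotheses of Thm. 6, the following can be computed with work $NT\operatorname{polylog}n$, parallel time $\operatorname{polylog}n$ and success probability at least $1-\varepsilon$:

1. $\log\mathsf P(z)$, to additive error $\varepsilon$;
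2. a sample of $X_{0:T}$ whose law is within $\varepsilon$ of the posterior in total variation;
3. all smoothing marginals $\mathsf P(X_t=\cdot\mid z)$, each within $\varepsilon$ in total variation.

*Proof.* See Appendix D.2.

## 4. Relationship to transformer modeling

### 4.1 Input-output architecture

We use the decoder-only architecture without layer normalization. The input at position $t$ is a token embedding plus a positional encoding, both given by tables. Each layer applies two residual updates:

$$\sigma_t\leftarrow\sigma_t+\sum_{s\le t}\alpha(s;t)\,W_V\sigma_s,\qquad \sigma_t\leftarrow\sigma_t+W_2\operatorname{ReLU}(W_1\sigma_t+b_1).$$

Here $\alpha(\cdot\,;t)$ is the softmax of the scores $\langle W_Q\sigma_t,W_K\sigma_s\rangle$ over $s\le t$. The *width* is the larger of the embedding dimension and the number of ReLU units in a layer. The output $\rho_t$ is a fixed linear function of the final $\sigma_t$. As in the dual filter, the prediction is $\rho_tC$.

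**Theorem 8.** For every $\mathrm{HMM}(\mu,A,C)$, every $T$ and every $\varepsilon\in(0,\frac12)$, there is a single-head transformer with

$$\text{depth}=\operatorname{polylog}(dT/\varepsilon),\qquad \text{width}=d\cdot\operatorname{polylog}(dT/\varepsilon),$$

such that, for $Z$ drawn from the HMM,

$$\mathsf P\Big(\max_{1\le t\le T}\|\rho_t-\pi_t\|_1\le\varepsilon\Big)\ge1-\varepsilon.$$

Neither bound depends on the vocabulary size or on the entries of $(\mu,A,C)$.

*Proof.* See Appendix E.

### 4.2 Correspondence between the operations

| Parallel filter | Transformer |
|---|---|
| Likelihood $C(:,z)$ | Token embedding |
| Transition matrix $A$ | Feed-forward weights |
| Causal round | Attention to one earlier position |
| Random choices | Entries of the positional encoding |

**Remark 3 (What can be improved).** Outside the embedding tables, the network has $d^2\operatorname{polylog}(dT/\varepsilon)$ parameters. Up to the polylogarithmic factor, this is the number of entries of $A$. A linear readout must in general have rank of order $d$, so the exponent of $d$ in the width cannot be lowered. As for depth, Example 1 includes the automata of nonsolvable groups. Simulating these on all inputs with constant depth, polynomial width and logarithmic precision would imply $\mathsf{TC}^0=\mathsf{NC}^1$ (Liu et al., 2023).

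## 5. Discussion and directions for future work

A shallow causal architecture whose width is nearly the number of hidden states suffices to filter every HMM. Filter stability plays no role. The only property of the data that is used is a bound on $\kappa(z)$, and for data from the model this bound follows from a martingale inequality.

**1. Analysis:** The exponent $4$ is the product of $O(\log^2n)$ Newton steps, $O(\log n)$ sweeps per step and $O(\log n)$ rounds per sweep. We do not know the optimal exponent.

The dependence on $\kappa$ appears harder to remove. The proof of Thm. 6 also applies to time-varying models. For these, a bound free of $\kappa$ would decide reachability in layered directed graphs with nearly linear work and polylogarithmic depth. To see this, condition a random walk on reaching the target, and compare it with a separate path of much smaller probability. This problem is an instance of the transitive closure bottleneck (Karp and Ramachandran, 1990), and it is not resolved here.

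**2. Learning:** Thm. 8 is a representation theorem. Its polylogarithmic factors are large, and it makes no claim about the weights found by training. No numerical experiments are reported. It remains to be seen whether a tuned version of (6) is competitive in practice, and whether trained transformers use a similar error correction.

## Appendix A. Proofs of Prop. 1 and Prop. 3

**Proof of Prop. 1.** Fix $s$. As a process in $t\ge s$, the ratio in the definition of $\kappa(Z)$ is a nonnegative supermartingale under $\mathsf P$, with initial value $1$. By the maximal inequality, it exceeds $T/\delta$ at some time with probability at most $\delta/T$. A union bound over $s$ proves part 1.

For part 2, note that $\pi_s\ge ad\,u$ entrywise for $s\ge1$. Hence each denominator in $\kappa(z)$ is at least $ad$ times its numerator. ∎

**Proof of Prop. 3.** The inequality $W_t\le\bar W_t$ is immediate. Let $D_t=\operatorname{diag}(c_t)$, and let $\omega_t$ and $\bar\omega_t$ be the time-$t$ marginals of $W_t$ and $\bar W_t$. Then

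$$\bar\omega_t=\bar\omega_{t-1}D_tA+\theta k_tu,\qquad k_t:=\bar\omega_{t-1}(c_t)\le|\bar W_t|.$$

Unrolling the recursion gives

$$\bar\omega_t=\omega_t+\theta\sum_{s=1}^tk_s\,uD_{s+1}A\cdots D_tA.$$

By the definition of $\kappa(z)$, the vector $uD_{s+1}A\cdots D_tA$ has mass at most $\kappa|W_t|/|W_s|$. Therefore $a_t:=|\bar W_t|/|W_t|$ satisfies

$$a_t\le1+\theta\kappa\sum_{s=1}^ta_s\le1+\frac\varepsilon4\max_sa_s.$$

It follows that $a_t\le(1-\varepsilon/4)^{-1}$. Thus $\bar W_t/|\bar W_t|\ge(1-\varepsilon/4)\,W_t/|W_t|$, which gives the total variation bound. Taking marginals gives the bound on the filters. ∎

## Appendix B. Proof of Thm. 2 (Variance contraction)

Define $\hat B_I:=B_t$ if $I=(t-1,t]$, and $\hat B_I:=\tilde B_{I^+}\tilde B_{I^-}$ for longer dyadic intervals. This is the kernel from which the maps of $I$ are sampled. For $I=(s,t]$, define the sampling error

$$\xi_I:=(\tilde B_I-\hat B_I)h_s.$$

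**Step 1: The output solves the exact recursion with noise.** We claim that

$$h_t=B_th_{t-1}+r_t+\sum_{I\text{ ends at }t}\xi_I.\tag{9}$$

For dyadic $I=(s,t]$, put $h^I:=\tilde B_Ih_s+r_I$. If $I$ has length one, then $h^I=B_th_{t-1}+r_t+\xi_I$.

Otherwise let $m$ be the midpoint of $I$. It is an odd multiple of $(t-s)/2$, so $I^-=I(m)$. Hence $h_m=\tilde B_{I^-}h_s+r_{I^-}$, and

$$h^{I^+}=\tilde B_{I^+}h_m+r_{I^+}=\hat B_Ih_s+r_I=h^I-\xi_I.$$

Sum these identities over the intervals ending at $t$, and use $h_t=h^{I(t)}$. This proves (9).

**Step 2: The errors are martingale differences.** Order the dyadic intervals by right endpoint, and break ties by increasing length. Reveal their maps in this order.

Both $\hat B_I$ and $h_s$ are determined before $I=(s,t]$ is revealed. Conditionally on the earlier intervals, the $K$ maps of $I$ are independent, and $\varphi_{I,k}(y)\sim\hat B_I(y,\cdot)$. Therefore

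$$\mathsf E(\xi_I\mid\text{earlier})=0,\qquad \mathsf E(\xi_I^2\mid\text{earlier})=\frac1K\big(\hat B_I(h_s^2)-(\hat B_Ih_s)^2\big).$$

In particular, $\mathsf E(\xi_I(y)\xi_{I'}(y'))=0$ for all $y,y'$ whenever $I\ne I'$.

The two halves of $I$ use independent randomness, so induction gives $\mathsf E\hat B_I=B_I$. Moreover, $\hat B_I$ uses only subintervals of $I$, whereas $h_s$ uses only subintervals of $(0,s]$. These two are thus independent. Condition on $h_s$ and apply Jensen's inequality to $(\hat B_Ih_s)^2$. The result is the pointwise bound

$$\mathsf E\,\xi_I^2\le\frac1K\,\mathsf E\,\Gamma_Ih_s.\tag{10}$$

**Step 3: The energy of one propagated error.** For a dyadic interval $I'$ ending at $t'$, define

$$f^{I'}_t:=\begin{cases}B_{(t',t]}\,\xi_{I'},&t\ge t',\\ 0,&t<t'.\end{cases}$$

By (1) and (9), $h-g=\sum_{I'}f^{I'}$. Intervals with $t'>\tau$ affect neither the energy nor the value at time $\tau$.

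Fix $I'$ with $t'\le\tau$, and write $f=f^{I'}$. A term of (2) with $s<t'$ vanishes. For $s\ge t'$, we have $\nu_tB_I=\nu_s$ and $B_If_s=f_t$, and so

$$\nu_t(\Gamma_If_s)=\nu_s(f_s^2)-\nu_t(f_t^2).$$

On each level these terms telescope. By Jensen's inequality, $\nu_s(f_s^2)\le\nu_{t'}(\xi_{I'}^2)$ for $t'\le s\le\tau$. Hence

$$\mathcal E(f^{I'})\le L\,\nu_{t'}(\xi_{I'}^2),\qquad |f^{I'}_\tau(x)|^2\le\nu_{t'}(\xi_{I'}^2).$$

Let $\Xi$ be the sum of $\mathsf E\,\nu_{t'}(\xi_{I'}^2)$ over all $I'$ with $t'\le\tau$. Each $f^{I'}$ is a deterministic linear image of $\xi_{I'}$, and $\mathcal E$ is a deterministic quadratic form. By Step 2, all cross terms have expectation zero. Therefore

$$\mathsf E\,\mathcal E(h-g)\le L\,\Xi,\qquad \mathsf E\,|h_\tau(x)-g_\tau(x)|^2\le\Xi.\tag{11}$$

**Step 4: Closing the loop.** Integrate (10) against $\nu_t$ and sum over $I$. Since $\mathsf E(h-g)=0$,

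$$K\,\Xi\le\mathsf E\,\mathcal E(h)=\mathcal E(g)+\mathsf E\,\mathcal E(h-g)\le\mathcal E(g)+L\,\Xi.$$

With $K=3L$, this gives $\Xi\le\mathcal E(g)/(2L)$. The first two assertions follow from (11).

Finally, the solution of (1) with source $r^{(i)}$ is $g-g^{(i)}$. Apply the two assertions conditionally on the previous sweeps, and use $\mathcal E(g)\le2T\|g\|_\infty^2$. This yields (4). ∎

## Appendix C. Proofs for the fixed-point map

### C.1 Proof of Prop. 4

**Step 1: The exact update.** If $f$ takes values in $[0,1]$, then

$$0\le\log(B_te^f)-B_tf\le\Gamma_tf.\tag{12}$$

The lower bound is Jensen's inequality. For the upper bound at $x$, apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=f-(B_tf)(x)$. Then use $\log(1+y)\le y$.

Subtracting (6) from (7) gives

$$v_t-g_t=\gamma B_t(v_{t-1}-g_{t-1})+\gamma\big(\log(B_te^{v_{t-1}})-B_tv_{t-1}\big).\tag{13}$$

Since $r\ge0$, induction gives $0\le g\le v\le a$. By (7) and (12), also $v_t\ge\gamma B_tv_{t-1}$.

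Let $\psi(y):=y(2a-y)$. On $[0,a]$ this function is concave and nondecreasing, with $\psi(0)=0$ and $\psi\le a^2$. It satisfies

$$B_t\psi(f)+\Gamma_tf=\psi(B_tf).$$

We claim that $v_t-g_t\le\psi(v_t)$. This holds at $t=0$. If it holds at $t-1$, then (12) and (13) give

$$v_t-g_t\le\gamma\big(B_t\psi(v_{t-1})+\Gamma_tv_{t-1}\big)=\gamma\,\psi(B_tv_{t-1})\le\psi(\gamma B_tv_{t-1})\le\psi(v_t).$$

Hence $0\le v-g\le a^2$.

**Step 2: The distance at the new iterate.** Let $B^+$, $r^+$ and $v^+$ be the quantities (5) and (7) for $\hat\rho$. Set

$$f_t:=v_t-\hat g_t+2\eta t,\qquad r'_t:=f_t-\gamma\log(B_t^+e^{f_{t-1}}).$$

By (8), $\hat\rho_t\odot e^{f_t}\propto\pi_t^\gamma$. The recursion for $\pi^\gamma$ then shows that $r'_t-r^+_t$ is constant on $\mathbb S$.

Next, $B_t^+e^{f_{t-1}}=B_te^{f_{t-1}+\hat g_{t-1}}/B_te^{\hat g_{t-1}}$. Together with (7), this gives

$$\begin{aligned}
r'_t&=r_t-\hat g_t+\gamma\log(B_te^{\hat g_{t-1}})+2\eta\big(t-\gamma(t-1)\big)\\
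&\ge r_t-\hat g_t+\gamma B_t\hat g_{t-1}+2\eta\ \ge\ 0.
\end{aligned}$$

The last step uses (6) and $\|\hat g-g\|_\infty\le\eta$. Since $\min_xr_t^+(x)=0$, we conclude that $r'_t\ge r_t^+$.

The recursion (7) is monotone, and $f_0=0$. Therefore

$$v_t^+\le f_t\le a^2+\eta+2\eta T\le a^2+3\eta T.\qquad∎$$

### C.2 Proof of Prop. 5

The kernels $B_t$ do not depend on $\gamma$. Let $r'$ and $v'$ be the quantities (5) and (7) for $\gamma'$. Because the entries of $\bar A$ have ratio at most $e^H$, the function

$$\ell_t:=\log(\rho_{t-1}M_t)-\min_x\log(\rho_{t-1}M_t)(x)$$

takes values in $[0,H]$. The function $r_t+(\gamma'-\gamma)\ell_t$ is nonnegative and differs from $r'_t$ by a constant. Hence $r'_t\le r_t+(\gamma'-\gamma)H$.

Put $\delta_t:=\max_x(v'_t(x)-v_t(x))$. Using $0\le\log(B_te^{v_{t-1}})\le1$ in (7), we obtain

$$\delta_t\le\gamma'\delta_{t-1}+(\gamma'-\gamma)(H+1),\qquad\delta_0=0.$$

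Summing the geometric series proves the result. ∎

## Appendix D. Proofs for the algorithm

### D.1 Proof of Thm. 6

**Accuracy.** Let $\rho^{(j)}$ be the $j$-th iterate. Call step $j$ *successful* if $\|\hat g-g\|_\infty\le\eta$. We show that $\Delta_{\gamma_j}(\rho^{(j)})\le3/8$ as long as all steps are successful. Initially $\gamma_0=0$ and $\Delta_0(\rho^{(0)})=0$.

The schedule has the following properties:

- for $j\le J_0$, $(\gamma_j-\gamma_{j-1})/(1-\gamma_j)=1/q$;
- for $j=J_0+1$, $(\gamma_j-\gamma_{j-1})T\le1/q$;
- for larger $j$, the discount does not change.

In every case Prop. 5 gives $\Delta_{\gamma_j}(\rho^{(j-1)})\le3/8+1/8=1/2$. After a successful step, Prop. 4 gives $\Delta_{\gamma_j}(\rho^{(j)})\le1/4+3\eta T\le3/8$.

Condition on the earlier steps, and suppose they were successful. Then $\|g\|_\infty\le1$. By (4), Chebyshev's inequality and a union bound over $(t,x)$,

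$$\mathsf P\big(\|\hat g-g\|_\infty>\eta/2\big)\le dT\cdot\frac{8T\,2^{-i_*}}{\eta^2}\le\frac\varepsilon{2J}.\tag{14}$$

Thus all steps are successful with probability at least $1-\varepsilon/2$. The spare tolerance $\eta/2$ is used in Appendix E.

Each of the last $J-J_0$ steps takes $\Delta_1=a\le1/2$ to at most $a/2+3\eta T$. Therefore the output satisfies

$$\Delta_1(\rho)\le2^{-(J-J_0)}+6\eta T\le\frac\varepsilon{4T}.\tag{15}$$

By (8), $\rho_t\ge e^{-\Delta_1(\rho)}\bar\pi_t$. Hence $\|\rho_t-\bar\pi_t\|_1\le2\Delta_1(\rho)\le\varepsilon/2$, and Prop. 3 completes the error bound. The assertion for random $Z$ follows from Prop. 1.

**Cost.** We have $H=O(\log n)$, $J=O(\log^2n)$ and $i_*=O(\log n)$. Each iteration of (3) takes $O(L)$ rounds, so there are $O(\log^4n)$ rounds in all.

Position $t$ represents $B_t$ by the vector $w=\rho_{t-1}\odot c_t$, since

$$(B_tf)(x)=\frac{((w\odot f)\bar A)(x)}{(w\bar A)(x)}.\tag{16}$$

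The matrix $\bar A$ is $A$ plus a constant matrix, so (16) costs $O(N)$ operations.

The row $B_t(x,\cdot)$ is a mixture of two laws, proportional to $w(\cdot)A(\cdot,x)$ and to $w$. Prefix sums and binary searches therefore produce $K$ maps with $O(N+Kd\log(2d))$ operations. Composing and averaging maps costs $O(Kd)$ operations per round. Each of these computations takes parallel time $O(\log n)$. The bounds on work and time follow. ∎

### D.2 Proof of Cor. 7

Assume (15), and write $\Delta=\Delta_1(\rho)$.

1. We have $|\bar W_T|=(1+\theta)^T\prod_t\bar\pi_{t-1}(c_t)$. By (8) and Prop. 3, the sum $\sum_t\log\rho_{t-1}(c_t)$ differs from $\log\mathsf P(z)$ by at most
$$T\Delta+T\theta-\log(1-\varepsilon/4)\le\varepsilon.$$

2. Draw $X_T\sim\rho_T$ and one independent random map for each kernel $B_t$. Composing the maps by a parallel scan gives a whole backward path. With $\bar\pi$ in place of $\rho$, its law would be $\bar W_T/|\bar W_T|$. By (8), the actual law is at least $e^{-T\Delta}$ times this one. The total variation error is thus at most $T\Delta+\varepsilon/4\le\varepsilon$.

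3. Set $\beta_T=\mathsf 1$ and $\beta_{t-1}=\bar A(c_t\odot\beta_t)$. For $t<T$, the time-$t$ marginal of $\bar W_T$ is proportional to $\bar\pi_t\odot c_{t+1}\odot\beta_{t+1}$. Up to normalization, $\beta$ obeys the filter recursion in reversed time, with the transpose of $\bar A$. The only property of $\bar A$ used to prove (15) is that its entries are positive with ratio at most $e^H$. A second run therefore computes every normalized $\beta_t$ with the guarantee (15). The resulting total variation error is at most $2\cdot\varepsilon/(4T)+\varepsilon/4\le\varepsilon$.

Each of the two runs fails with probability at most $\varepsilon/2$. ∎

## Appendix E. Proof of Thm. 8

Run the parallel filter with accuracy $\varepsilon/2$ and $\kappa=2T/\varepsilon$. Then $\log n=O(\log(dT/\varepsilon))$. The main issue is the sampler of Appendix D.1, which may create $d^2$ intermediate numbers and so does not fit in a narrow network. We first fix the precision, then replace that sampler, and finally assemble the transformer.

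### E.1 Finite precision

Use fixed-point numbers with $b$ fractional bits. The embedding of a token $z$ holds the bits of two vectors, $C(:,z)$ and $\mu\odot C(:,z)$. Each is scaled to have maximum $1$, unless it is zero. The second vector is used only at position $1$.

Store $\log\rho_t$ up to an additive constant, and regard the stored value as the exact definition of the current iterate. Rounding then matters only through the accuracy of $\hat g$.

While the steps are successful, (8) shows that the entries of each $\rho_t$, $t\ge1$, have ratio at most $e^{H+1}=n^{O(1)}$. Also $\bar A\ge\theta/d=n^{-O(1)}$. Scale $w$ in (16) to have maximum $1$, and round $w$, $\bar A$, $\gamma$ and $r$. This changes the kernels and sources of (6) by at most $n^{O(1)}2^{-b}$. The kernels are substochastic, so the solution changes by at most $n^{O(1)}2^{-b}$ as well. We apply Thm. 2 to the rounded system.

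For fixed random maps, a sweep is linear and $\|\mathrm{Sweep}(r)\|_\infty\le T\|r\|_\infty$. The maps do not depend on $g^{(i)}$. An iteration of (3) therefore amplifies earlier rounding errors by at most $1+2T$.

The total additional error in $\hat g$ is at most $(1+2T)^{i_*}n^{O(1)}2^{-b}$. For a suitable $b=O(\log^2n)$, this is below the spare tolerance $\eta/2$ in (14).

### E.2 Sampling through fixed linear maps

We must draw, for all $x$ at once, an index $y$ with probability proportional to $w(y)\bar A(y,x)$. We use random isolation, as in the witness algorithm of Seidel (1995).

Expand the rounded quantities in binary:

$$w=\sum_{i=0}^b2^{-i}w_i,\qquad\bar A=\sum_{j=0}^b2^{-j}A_j,$$

where $w_i$ and $A_j$ have entries in $\{0,1\}$. Let

$$S_{ij}(x):=\{y:w_i(y)A_j(y,x)=1\},\qquad |S_{ij}(x)|=(w_iA_j)(x).$$

It suffices to choose $(i,j)$ with probability proportional to $2^{-i-j}|S_{ij}(x)|$, and then to choose a uniform element of $S_{ij}(x)$.

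For each $k=0,\dots,\lceil\log_2d\rceil$, make $O(\log n)$ independent trials. A trial draws a mask $\chi\in\{0,1\}^d$ with independent Bernoulli$(2^{-k})$ entries. With $\iota(y)=y$, it computes

$$(w_i\odot\chi)A_j\qquad\text{and}\qquad(w_i\odot\chi\odot\iota)A_j$$

for all $(i,j)$. If the first vector equals $1$ at $x$, then the second gives an element of $S_{ij}(x)$. Use the first trial for which this happens. By symmetry, the selected element is uniform on $S_{ij}(x)$.

If $2^{k-1}<|S_{ij}(x)|\le2^k$, a trial at rate $2^{-k}$ succeeds with probability at least $1/(2e)$. Thus, for any fixed $c$, the sampler can be coupled with one that has exactly the required marginals, so that the two differ with probability at most $n^{-c}$. This bound also covers the use of finitely many random bits for the other discrete choices.

The values of one map at different states are dependent, which Thm. 2 permits. Different maps use independent bits. For $c$ large enough, the total probability of a discrepancy anywhere in the algorithm is at most $\varepsilon/4$.

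### E.3 The network

The computation at one position now consists of $\operatorname{polylog}n$ operations of four types. Each acts on vectors of $O(d)$ numbers with $\operatorname{polylog}n$ bits.

1. Coordinatewise arithmetic, comparison, selection, $\exp$ and $\log$.
2. Sums, minima and maxima over the coordinates.
3. Table lookup $f\mapsto f\circ\varphi$.
4. Multiplication by one of the fixed matrices $\bar A$ or $A_j$.

Types 1 and 2 have Boolean circuits of size $d\operatorname{polylog}n$ and depth $\operatorname{polylog}n$. So does type 3: sort the table entries together with the requests by address, copy each value along its group by a prefix computation, and sort back. The sorting networks of Batcher (1968) suffice.

On bits, ReLU units compute $\mathrm{AND}(x,y)=\operatorname{ReLU}(x+y-1)$ and $\mathrm{NOT}(x)=\operatorname{ReLU}(1-x)$ exactly.

For type 4, split the input into its positive and negative parts. After scaling, each output is a nonnegative integer combination of the input bits, so one layer with $O(d)$ units computes all outputs. Their binary digits are extracted in $\operatorname{polylog}n$ further layers, using

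$$\mathsf 1\{s\ge k\}=\operatorname{ReLU}(s-k+1)-\operatorname{ReLU}(s-k),\qquad s,k\in\mathbb Z.$$

Write every intermediate result to fresh coordinates of $\sigma_t$, which are initially zero. The residual connections preserve earlier results. In total, $d\operatorname{polylog}n$ coordinates are used.

The positional encoding of $t$ contains:

- the binary expansion of $t$, written with signs $\pm1$;
- for each round, the same code for the position to be read (or for $t$ if nothing is read), and bits that specify the local operation;
- the $d\operatorname{polylog}n$ random bits used at position $t$.

To execute a causal round, use the code of $s$ as the key at position $s$, and a multiple of the target's code as the query. With a multiplier of order $\log(2T)$, the target receives softmax weight at least $3/4$. Each copied bit $y$ is then within $1/4$ of its correct value, and $\operatorname{ReLU}(2y-\frac12)-\operatorname{ReLU}(2y-\frac32)$ restores it exactly. The final linear readout converts the bits of the normalized $\rho_t$ to a vector, with an additional $\ell_1$ error below $\varepsilon/2$.

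This gives a transformer of the stated depth and width, with a random positional encoding. It can fail in three ways:

- $\kappa(Z)>2T/\varepsilon$, which has probability at most $\varepsilon/2$;
- an unsuccessful Newton step, which has probability at most $\varepsilon/4$;
- a sampler discrepancy, which has probability at most $\varepsilon/4$.

The failure probability over $Z$ and the random bits is thus at most $\varepsilon$. By averaging, some fixed choice of the bits has failure probability at most $\varepsilon$ over $Z$. ∎

## References

A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*, 2019.

K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

R. P. Brent and H. T. Kung. A regular layout for parallel adders. *IEEE Transactions on Computers*, 1982.

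H.-S. Chang and P. G. Mehta. Dual filter: A transformer-like inference architecture for hidden Markov models. arXiv:2505.00818, 2025.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

A. Corenflos, N. Chopin, and S. Särkkä. De-sequentialized Monte Carlo: A parallel-in-time particle smoother. *Journal of Machine Learning Research*, 2022.

N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman. Predictability enables parallelization of nonlinear state space models. *NeurIPS*, 2025.

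J. H. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 1962.

S. S. Hassan, S. Särkkä, and Á. F. García-Fernández. Temporal parallelization of inference in hidden Markov models. *IEEE Transactions on Signal Processing*, 2021.

J. Hu, Q. Liu, and C. Jin. On limitation of transformer for learning HMMs. arXiv:2406.04089, 2024.

R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. *Handbook of Theoretical Computer Science*, Vol. A, 1990.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. *FOCS*, 2016.

Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

S. Maleki, M. Musuvathi, and T. Mytkowicz. Parallelizing dynamic programming through rank convergence. *PPoPP*, 2014.

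P. G. Mehta. Duality theory for filter stability in hidden Markov models. arXiv:2610.15085, 2026.

S. K. Mitter and N. J. Newton. A variational approach to nonlinear estimation. *SIAM Journal on Control and Optimization*, 2003.

R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.

M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

M. Rizvi, M. Lizaire, C. Lacroce, and G. Rabusseau. Simulating weighted automata over sequences and trees with transformers. *AISTATS*, 2024.

R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *Journal of Computer and System Sciences*, 1995.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.
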